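\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\st}{\prec_{\mathrm{st}}}
\newcommand{\bel}{\sqsubseteq}
\newcommand{\nbel}{\not\sqsubseteq}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\into}{\triangleright}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum correlations whose only faithful classical\\ explanations violate relativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wood and Spekkens showed that every classical causal explanation of a Bell violation is fine tuned. Khanna, Pusey and Colbeck recently found that in other causal structures quantum correlations can be spurious: a different structure explains them classically without fine tuning. In all their examples that explanation also obeys relativity. Here we ask whether relativity ever changes the verdict. It does. Using one pair of entangled qubits, we construct correlations that have classical explanations without fine tuning, all of which need an influence between space-like separated events. This takes five observed variables, and it is impossible with four or in any network. For arbitrary causal structures we give a necessary and sufficient graphical condition for a spacetime order to expose some spurious correlation in this way. Whenever it can, quantum correlations suffice, in a structure with the same independences and causal order. The same method determines which saturated causal structures have no spurious quantum correlations.
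\end{abstract}

\section{Introduction}
Bell's argument against classical explanations of quantum correlations~\cite{bell} takes its causal structure from relativity. Wood and Spekkens~\cite{wood} showed that relativity can be dropped from the argument if explanations are required to be faithful, that is, free of fine tuning. Pearl and Cavalcanti~\cite{PC} extended this to any number of parties. In Bell experiments, then, a superluminal explanation is already excluded by faithfulness.

Khanna, Pusey and Colbeck~\cite{KPC} observed that faithfulness does not always exclude a classical explanation. They call correlations \emph{spurious} if they are non-classical in one causal structure but have a faithful classical explanation in another. They also define two stronger notions, in which the alternative must fit a given spacetime order or keep the original causal order. Each of their spurious examples satisfies the strongest definition. So in these examples, as in Bell's, it makes no difference whether relativity is imposed.

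In this work we ask whether that is always so. We find a quantum experiment with five observed variables whose correlations have a faithful classical explanation exactly when one outcome, $B$, is allowed to cause another, $C$. In the experiment, $C$ can be space-like separated from $B$, or in its past. The non-classical core is a distribution from~\cite{KPC2}, based on an idea of Fritz~\cite{fritz}. What we add is a fifth variable, which makes its classical explainability depend on spacetime.

We then answer the question for all causal structures. This requires comparing the classical sets of structures that imply the same independences. Evans~\cite{evans23} showed that a common cause present in all such structures leads to inequality constraints. Ansanelli, Wolfe and Spekkens~\cite{AWS} determined the inclusions between classical sets completely for three observed variables, and partly for four. We show that every structure can be enlarged to a \emph{saturated} one with the same independences and causal order. Among saturated structures with the same independences, and for any number of variables, inclusion is decided by a set of ordered pairs that we call the signature. Every failure of inclusion is witnessed by faithful quantum correlations (Theorem~\ref{th:order}). This gives exact criteria for relativity to matter (Theorem~\ref{th:rel}) and for a saturated structure to have no spurious correlations (Theorem~\ref{th:none}).

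\section{Faithful explanations within a causal structure}
We begin with the definitions, following~\cite{KPC,HLP}. A \emph{causal structure} $G$ is a directed acyclic graph with observed and latent nodes. The set $V$ of observed nodes is fixed, and their variables have arbitrary finite alphabets. Each latent node distributes an independent random variable, or a quantum state, to its children. Each observed variable is generated from its observed parents and from what it receives from its latent parents. The resulting sets of distributions are $\cC_G\subseteq\cQ_G$.

Latent nodes are taken to be parentless. The usual reduction to this case changes neither $\cC_G$ nor the ancestry and $d$-separations of observed nodes~\cite{evans16}. We give each observed node a private latent parent, so that classical mechanisms are deterministic, and we merge latent nodes with the same children. From now on, nodes and parents are observed unless called latent. We write $\Lambda_v$ for the set of latent parents of $v$, and $p\prec_Gq$ if there is a directed path from $p$ to $q$. The set $\an_G(U)$ consists of $U$ and its ancestors, and $U$ is \emph{ancestral} if $\an_G(U)=U$.

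\begin{definition}[Pattern]
The \emph{pattern} of $G$ is its set of $d$-separations $p\perp q\,|\,S$ among observed nodes. Two nodes are \emph{adjacent} if no $S$ separates them. A distribution is \emph{faithful} if its conditional independences are exactly those that $G$ implies by $d$-separation.
\end{definition}

\begin{definition}[Spurious correlations~\cite{KPC}]
Let $P$ be faithful to $H$, with $P\notin\cC_H$. Then $P$ is \emph{spurious} in $H$ if $P\in\cC_G$ for some $G$ with the pattern of $H$. It is a \emph{spurious quantum correlation} if also $P\in\cQ_H$. A structure $G$ \emph{respects} a partial order $\st$ on $V$ if ${\prec_G}\subseteq{\st}$. When $H$ respects $\st$, we call $P$ \emph{spurious with spacetime order $\st$} if $G$ can be chosen to respect $\st$ too. We say that $P$ \emph{respects the causal order} of $H$ if $G$ can be chosen with ${\prec_G}={\prec_H}$.
\end{definition}

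\begin{definition}[Chains]
A \emph{chain} is a sequence of nodes in which consecutive nodes share a latent parent. A node $p$ is \emph{attached} to $q$ in a set $W$ if some chain inside $W$ ends at $q$ and starts at $p$ or at a child of $p$. Two nodes are \emph{linked} in $W$ if they are attached in $W$ to a common node.
\end{definition}

For ancestral $W$, the moral graph $M_G(W)$ has as vertices $W$ and its latent parents. It joins any two members of a family, meaning a node of $W$ together with its observed and latent parents. Two nodes of $W$ are linked in $W$ exactly when $M_G(W)$ has a path between them whose interior is latent. We use the following known facts.
\begin{itemize}
\item[(F1)] $p\perp q\,|\,S$ holds if and only if $S$ meets every path from $p$ to $q$ in $M_G(\an_G(S\cup\{p,q\}))$~\cite{LDLL}. Thus, for ancestral $W\ni p,q$, we have $p\perp q\,|\,W\setminus\{p,q\}$ if and only if $p,q$ are not linked in $W$. Separation is also equivalent to the absence of an \emph{open walk}, one whose colliders are in $S$ and whose other nodes are not~\cite{shachter}.
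\item[(F2)] Two structures with the same adjacencies and the same order have the same pattern, since they have the same maximal ancestral graph~\cite{RS}.
\item[(F3)] Every $\cC_G$ contains a faithful distribution~\cite{meek}. Hence, if $\cC_G\subseteq\cC_{G'}$, every separation of $G'$ holds in $G$.
\item[(F4)] For fixed observed alphabets, latent alphabets of bounded finite size suffice, so $\cC_G$ is closed~\cite{RGW}.
\end{itemize}

Finally, $P\otimes P'$ is the distribution in which each variable is a pair, with first and second components drawn independently from $P$ and $P'$. Both $\cC_G$ and $\cQ_G$ are closed under this product. A conditional independence holds in $P\otimes P'$ exactly when it holds in both factors.

\section{Results}
We first show that relativity can matter. Consider three structures on $\{X,A,B,C,E\}$. In each, $X$ is a parent of $A$, $B$ and $C$.
\begin{center}
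\begin{tabular}{c|l|l}
 & further edges & children of the shared latent nodes\\ \hline
$H_5$ & $B\to A$ & $\{B,C,E\}$, $\{A,E\}$\\
$G_5$ & $B\to C$ & $\{A,B,E\}$, $\{C,E\}$\\
$F_5$ & $B\to A$, $B\to C$ & $\{A,E\}$, $\{B,E\}$, $\{C,E\}$
\end{tabular}
\end{center}
Every pair other than $X,E$ and $A,C$ is joined by an edge or a latent node. Inspecting these two pairs shows that all three structures have the pattern
\begin{equation}\label{eq:pattern}
X\perp E,\qquad A\perp C\,|\,XB .
\end{equation}
The idea is to run a Bell test between $B$ and $E$, with $A$ holding a copy of the setting of $E$. A classical explanation has to correlate that setting with the hidden variable. Faithfulness permits this only if $B$ is a cause of $C$.

\begin{lemma}\label{lm:ineq}
Let $G$ have pattern~\eqref{eq:pattern}, and let $U=\{X,A,B,C\}$. At most one of $A,C$ is attached to $B$ in $U$, and $C$ is attached if $B\nprec_GC$. Suppose that $A$ is not attached to $B$ in $U$. Let $x,a,b$ be bits computed from $X,A,B$ respectively, and let $y,o$ be bits computed from $E$. Then every $P\in\cC_G$ in which $x$ is uniform satisfies
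\begin{equation}\label{eq:ineq}
2P(b\oplus o\neq xy)+P(a\neq y)\ \ge\ \sum_{X,B}\min_a P(X,B,a),
\end{equation}
where the sum is over the values of $X$ and $B$.
\end{lemma}
\begin{proof}
By (F1), a separation $p\perp q\,|\,S$ survives when an ancestor of $S\cup\{p,q\}$ is added to $S$. So none of $A,B,C$ is an ancestor of $X$ or $E$, and $U$ is ancestral. As $X\perp E$, the nodes $X$ and $E$ have no observed parents and $\Lambda_X\cap\Lambda_E=\emptyset$. The nodes $A,C$ are not linked in $U$, so they are not both attached to $B$. The adjacent nodes $B,C$ are linked in $\an_G\{B,C\}\subseteq U$. If $B\nprec_GC$, then $B$ has no child in that set, so $C$ is attached to $B$.

Now suppose that $A$ is not attached to $B$, and put $\Lambda=\Lambda_B\cup\Lambda_C$. Then $B$ is a function of $(X,\Lambda)$, $A$ is a function of $(X,B,\Lambda_A)$, and $\Lambda_A\cap\Lambda=\emptyset$. The set $\Lambda_X$ cannot meet both $\Lambda_A$ and $\Lambda$, as this would give a chain $A,X,B$ or $A,X,C$. Hence $\Lambda_A$ and $\Lambda$ are independent given $X$, and so also given $(X,B)$. With $\lambda=\Lambda\cap\Lambda_E$, it follows that $A$ is independent of $\lambda$ given $(X,B)$. Also $(X,\Lambda\setminus\Lambda_E)$ is independent of $\Lambda_E$, so
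\[P(x,b,E,\lambda)=P(x)P(E,\lambda)P(b|x,\lambda).\]
Put $b_x=b$, and draw $b_{1-x}$ from $P(b|1-x,\lambda)$ using fresh randomness. Then $(b_0,b_1,E)$ is independent of $x$, and $b_0\oplus b_1$ is independent of $A$ given $(X,B)$. If $y\ne b_0\oplus b_1$, the equation $b_x\oplus o=xy$ fails for exactly one value of $x$. The left side of~\eqref{eq:ineq} is therefore at least
\[P(y\ne b_0\oplus b_1)+P(a\ne y)\ge P(a\ne b_0\oplus b_1)\ge\sum_{X,B}\min_aP(X,B,a).\qedhere\]
\end{proof}

\begin{theorem}\label{th:five}
There is a spurious quantum correlation $P$ in $H_5$ with the following property. For every $\st$ that $H_5$ respects, $P$ is spurious with spacetime order $\st$ if and only if $B\st C$.
\end{theorem}
\begin{proof}
Let $P_0$ be the distribution of~\cite{KPC2}, with $C$ constant. That is, $X=x$ is a uniform bit, and $A$ and $E$ share a uniform bit $y$. The nodes $B$ and $E$ make the optimal CHSH measurements~\cite{CHSH} on a Bell pair, with settings $x,y$ and outcomes $b,o$. The outputs are $A=y$, $B=b$ and $E=(y,o)$. This is quantum in $H_5$ and in $F_5$. It is classical in $G_5$: the latent parent of $A,B,E$ carries $(y,o)$, whose distribution does not depend on $x$, and $B$ samples from $P_0(b|x,y,o)$.

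Take a faithful $R\in\cC_{F_5}$. Then $R\in\cC_{H_5}$, because the latent parent of $B,C,E$ can carry all of $\Lambda_B\cup\Lambda_C$, which lets $C$ recompute $B$. By symmetry, $R\in\cC_{G_5}$. So $P=P_0\otimes R$ is faithful, quantum in $H_5$ and classical in $G_5$. If $B\st C$, then $G_5$ respects $\st$.

For the bits of $P_0$, the left side of~\eqref{eq:ineq} is $2\sin^2(\pi/8)\approx0.293$. The right side is $1/2$, since $a$ is uniform and independent of $(X,B)$. By Lemma~\ref{lm:ineq}, every $G$ with pattern~\eqref{eq:pattern} and $P\in\cC_G$ has $B\prec_GC$. In particular $P\notin\cC_{H_5}$.
\end{proof}

As $B$ and $C$ are unordered in $H_5$, the experiment can be arranged so that every faithful classical explanation is superluminal, or so that every one is retrocausal. The example also shows that spuriousness is not preserved by products. Let $P'$ be $P$ with $A$ and $C$ exchanged. Both are spurious quantum correlations in $F_5$. But $P\otimes P'$ violates~\eqref{eq:ineq} and its mirror image, so it has no faithful classical explanation at all.

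We turn to the general case. Fix a pattern, and let $\cG$ be the finite set of structures that have it.

\begin{definition}[Cells and blocks]
Let $\bel$ be the reflexive and transitive closure of the union of the orders $\prec_G$, $G\in\cG$. Write $p\sqsubset q$ if $p\bel q$ and $q\nbel p$. The equivalence classes of $\bel$ are \emph{cells}. A set $\dn U=\{v:v\bel u\text{ for some }u\in U\}$ is a \emph{down-set}, and is ancestral in every member of $\cG$. An adjacent pair is \emph{rigid} if its nodes are incomparable under $\bel$. The \emph{blocks} are the connected components of the graph of rigid pairs on $V$.
\end{definition}

\begin{definition}[Signature and saturation]
For $G\in\cG$ and $p\ne q$, write $p\lr_Gq$ if a chain inside $\dn\{p,q\}$ joins $p$ to $q$. Write $p\into_Gq$ if $p\lr_Gq$, or if $p,q$ are adjacent and $p\prec_Gq$. The \emph{signature} of $G$ is
\[\sigma(G)=\{(p,q):p\into_Gq\text{ and }p,q\text{ lie in the same block}\}.\]
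The \emph{saturation} $\bar G$ has an edge $p\to q$ for each adjacent pair with $p\prec_Gq$, and a latent node for each clique of $\lr_G$. We call $G$ \emph{saturated} if $G=\bar G$.
\end{definition}

In the example, $\{A,B,C,E\}$ is a block. The signature of $G_5$ contains $(A,B)$, while that of $H_5$ contains $(C,B)$.

\begin{theorem}\label{th:order}
Let $G\in\cG$.
\begin{itemize}
\item[(a)] If $G'\in\cG$ and $\sigma(G)\subseteq\sigma(G')$, then $\cC_G\subseteq\cC_{\bar G'}$.
\item[(b)] There is a faithful $P_G\in\cC_{\bar G}$ that lies in $\cQ_{\bar H}$ for every $H\in\cG$, and lies outside $\cC_{G'}$ for every $G'\in\cG$ with $\sigma(G)\not\subseteq\sigma(G')$.
\end{itemize}
\end{theorem}

The proof starts with two graphical lemmas. They are close to known properties of Markov equivalent ancestral graphs~\cite{RS,ZS}, but we prove the forms we need.

\begin{lemma}\label{lm:down}
If $p\perp q\,|\,S$ and $G\in\cG$, then $S$ meets every path from $p$ to $q$ in $M_G(\dn(S\cup\{p,q\}))$. In particular, distinct nodes $p,q$ that are linked in $\dn\{p,q\}$ are adjacent.
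\end{lemma}
\begin{proof}
Let $U\supseteq S\cup\{p,q\}$. We claim that $S$ meets every such path in $M_G(\an_G(U))$ if and only if
\begin{equation}\label{eq:stable}
p\perp q\,|\,S'\quad\text{whenever }S\subseteq S'\subseteq U\setminus\{p,q\}.
\end{equation}
The forward direction follows from (F1). For the converse, suppose that some path avoids $S$. Choose $S'$ minimal such that $M_G(\an_G(S'\cup\{p,q\}))$ has a path avoiding $S$, and take a shortest one. By minimality, a node of $S'\setminus S$ has no child in this ancestral set. Its neighbours are therefore pairwise joined, and the path avoids it. So $S'$ does not separate $p$ from $q$.

Condition~\eqref{eq:stable} holds for $U=S\cup\{p,q\}$ and depends only on the pattern. By the claim, it survives the replacement of $U$ by $\an_G(U)$ for any $G\in\cG$. Repeated replacements reach $\dn(S\cup\{p,q\})$, where the claim gives the first statement. The second follows because a path with latent interior avoids every $S$.
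\end{proof}

\begin{lemma}\label{lm:basic}
Let $G\in\cG$.
\begin{itemize}
\item[(a)] If $p,q$ are adjacent and $q\nprec_Gp$, then $p\into_Gq$. In particular, $p\lr_Gq$ for every rigid pair.
\item[(b)] If $p\into_Gq$, then $p$ is attached to $q$ in $\dn\{p,q\}$.
\item[(c)] If $p\into_Gv$, $q\into_Gv$, $v\bel q$ and $p\ne q$, then $p,q$ are adjacent. If moreover $p\lr_Gv\lr_Gq$, then $p\lr_Gq$.
\item[(d)] If $p$ is adjacent to $k$ and $k\nbel p$, then $p$ is adjacent to every node in the cell of $k$.
\item[(e)] $\bar G$ belongs to $\cG$ and has the order and signature of $G$, and $\cC_G\subseteq\cC_{\bar G}$. If $H\in\cG$ and ${\prec_G}\subseteq{\prec_H}$, then $G$ is contained in a member of $\cG$ with the order of $H$.
\end{itemize}
\end{lemma}
\begin{proof}
Adjacent nodes $p,q$ are linked in $\an_G\{p,q\}$. If $q\nprec_Gp$, then $q$ has no child in that set, so $p$ is attached to $q$ there. If also $p\nprec_Gq$, the chain starts at $p$. This gives (a) and (b). Part (c) follows by joining the two chains at $v$ and using Lemma~\ref{lm:down}.

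For (d), every node of the cell leads to $k$ through edges inside the cell, each belonging to some member of $\cG$. If $k'\to k$ is such an edge, then (a) and (c), applied in that member, show that $p$ is adjacent to $k'$. We continue backwards in the same way.

For (e), form the structure with a latent node for each clique of $\lr_G$ and an edge $p\to q$ for each adjacent pair with $p\prec_Hq$. It contains $G$ and has the order of $H$. By (a) and (b), nodes linked in a down-set in the new structure are linked there in $G$. So, by Lemma~\ref{lm:down}, non-adjacent nodes $p,q$ remain unlinked in $\dn\{p,q\}$, and (F1) separates them. By (F2), the new structure has the pattern of $H$. For $H=G$ it is $\bar G$, and the same expansion of chains shows that $\lr_{\bar G}$ equals $\lr_G$.
\end{proof}

By (e), respecting the causal order of $H$ is the same as being spurious with spacetime order $\prec_H$. It is therefore enough to study spacetime orders. The next lemma generalises the way in which $C$ recomputed $B$ in Theorem~\ref{th:five}.

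\begin{lemma}\label{lm:recompute}
Let $G\in\cG$, and let $F$ be a structure on $V$ whose edges $p\to q$ join adjacent nodes with $p\bel q$. Suppose that $p\lr_Gq$ whenever distinct $p,q$ share a latent parent in $F$, and that $p\into_Gq$ whenever $p,q$ are adjacent and $p\prec_Fq$. Then $\cC_F\subseteq\cC_{\bar G}$. (Adjacency refers to the fixed pattern.)
\end{lemma}
\begin{proof}
Let $J(y)=\{y\}\cup\{v:v\prec_Fy,\ v\lr_Gy\}$. Give $y$ every latent variable of $F$ that has a child in $J(y)$. Two recipients $y,y'$ of the same variable are joined by a chain of $G$ inside $\dn\{y,y'\}$, so this distribution of variables is possible in $\bar G$.

Let $p$ be a parent in $F$ of some $v\in J(y)$. Then $p\into_Gv$, so $p$ is adjacent to $y$ by Lemma~\ref{lm:basic}(c), or trivially if $v=y$. Hence $p\into_Gy$, so $p$ lies in $J(y)$ or is a parent of $y$ in $\bar G$. Thus $y$ can evaluate the mechanisms of $J(y)$ in turn, and it obtains the value that it has in $F$.
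\end{proof}

Fix a listing of the cells compatible with $\bel$. For $G\in\cG$, choose a total order $<_G$ that follows this listing and extends $\prec_G$. Let $G^0$ have a latent node for each rigid pair, and an edge $p\to q$ for each adjacent pair with $p\bel q$ and $p<_Gq$. This is a version of the loyal equivalent graph of Zhang and Spirtes~\cite{ZS}.

The idea behind part (a) of Theorem~\ref{th:order} is that common causes between different blocks are redundant. We remove them by resampling, as in the face-splitting rules of~\cite{evans16,AWS}.

\begin{proof}[Proof of Theorem~\ref{th:order}(a)]
Let $D$ be a block, and let $v\in D$ and $d\notin D$ satisfy $v\lr_Gd$ and $v<_Gd$. We claim that in $G^0$ every node of $D$, and every parent of such a node, is a parent of $d$. The pair $v,d$ is adjacent and not rigid, so $v\bel d$. If $v,v'$ is rigid, then $v'\lr_Gd$ by Lemma~\ref{lm:basic}(c). So $v'$ and $d$ are comparable, and $v'\sqsubset d$ because $v\nbel v'$. Repeating this covers $D$. A parent of a node of $D$ is then adjacent to $d$ by Lemma~\ref{lm:basic}(a) and (c), which proves the claim.

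Let $P\in\cC_G$. It has a model with the edges of $G^0$ and the latent nodes of $\bar G$. We treat the blocks in the $<_G$-order of their last nodes. Throughout, the children of each latent node form a clique of $\lr_G$, and no latent node joins a treated block to another block.

Let $D$ be the current block, $\Lambda$ its set of latent parents, and $T$ the set of their children outside $D$. Suppose that $d\in T$ shares a latent parent with $v\in D$. If $d<_Gv$, the claim would place the whole block of $d$ before $v$, and that block would have been treated. So $v<_Gd$. By the claim, every node of $T$ sees the tuple $y$ of values of $D$ and its parents. By Lemma~\ref{lm:basic}(c), $T$ is a clique of $\lr_G$. Factorise the part of the model that generates $D$ as
\[\Pr(\Lambda)\prod_{v\in D}\Pr(v\,|\,\text{parents of }v,\Lambda)=f(y)\,g(\Lambda|y),\]
where each $g(\cdot|y)$ is a distribution. Delete the edges from $\Lambda$ to $T$. Add a latent parent of $T$ that carries one sample from $g(\cdot|y)$ for each $y$, and let $T$ use the sample for the actual $y$ in place of $\Lambda$. The observed distribution is unchanged. At the end we have $\cC_G\subseteq\cC_{F_1}$, where $F_1$ contains $G^0$, has the same edges between observed nodes, and has each latent node confined to one block.

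Call a cell \emph{free} if none of its nodes is in a rigid pair. By Lemma~\ref{lm:basic}(d), any other cell lies in one block. In $F_1$, a free cell is generated from the earlier cells using only private randomness. We may therefore generate its nodes in the order $<_{G'}$ instead, each from its conditional distribution under $P$ given its predecessors.

Only the adjacent predecessors are needed. To see this, let $v$ lie in a free cell, and let $U$ consist of $v$ and its $<_{G'}$-predecessors. This set is ancestral in $G'$ and contains no child of $v$. A chain of $G'$ in $U$ that starts at $v$ stays in $\dn\{v\}$: inductively, its next node $v'\ne v$ has $v'\lr_{G'}v$, so it is comparable with $v$, so $v'\bel v$. By Lemma~\ref{lm:down}, every other node linked to $v$ in $U$ is adjacent to $v$. By (F1), the adjacent predecessors separate $v$ from the rest.

Thus $P\in\cC_{F_2}$, where $F_2$ is $F_1$ with the edges inside free cells directed by $<_{G'}$. We apply Lemma~\ref{lm:recompute} to $F_2$ and $G'$. If $p,q$ share a latent parent, then $(p,q)$ and $(q,p)$ lie in $\sigma(G)\subseteq\sigma(G')$, so $p\lr_{G'}q$. Now let $p\prec_{F_2}q$ be adjacent. If they lie in one cell that is not free, then $p<_Gq$, so $(p,q)\in\sigma(G)\subseteq\sigma(G')$. Otherwise $p<_{G'}q$. In both cases $p\into_{G'}q$, and so $P\in\cC_{\bar G'}$.
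\end{proof}

For part (b) we first need an analogue of the distribution $R$ in Theorem~\ref{th:five}.

\begin{lemma}\label{lm:faithful}
For every $G\in\cG$ we have $G^0\in\cG$ and $\cC_{G^0}\subseteq\cC_{\bar G}$. There is a single faithful distribution $R$ that lies in $\cC_{G^0}$ for every $G\in\cG$.
\end{lemma}
\begin{proof}
The previous proof with $G'=G$ gives $\cC_G\subseteq\cC_{F_1}\subseteq\cC_{\bar G}$, so $F_1\in\cG$ by (F3). Its substructure $G^0$ has the same order and joins every adjacent pair by an edge or a latent node. So $G^0\in\cG$ by (F2).

Suppose that $S$ does not separate $p$ from $q$. Take a shortest open walk in some $G^0$, counting a passage through a latent node as one step. Steps between cells are the same for every $G$, so we need only modify each maximal stretch of the walk inside a cell. By Lemma~\ref{lm:basic}(d), a step that points into a cell can be redirected to any node of that cell.
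\begin{itemize}
\item If the steps at both ends point into the stretch, it contains a collider. Replace it by that node.
\item If just one does, replace the stretch by the node at its other end, which is not in $S$.
\item If neither does, delete its colliders. By Lemma~\ref{lm:basic}(c), consecutive remaining nodes are equal or adjacent. Replace the stretch by a shortest path through these nodes between its two ends. By Lemma~\ref{lm:basic}(c) again, this path has no collider in any $G^0$.
\end{itemize}
The walk is now open in every $G^0$, with the same colliders. Trim it so that it visits $p$ and $q$ once each.

Cut the walk at its colliders and give each piece an independent uniform bit. At each visit, a non-collider records the bit of its piece, and a collider records the sum of its two bits. Each node outputs its records. This distribution is classical in every $G^0$, since each bit can be sent from the source of its piece. Given $S$, the bit at $p$ is uniform and determines the bit at $q$. Let $R$ be the product of these distributions over all such $p,q,S$.
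\end{proof}

The next two lemmas find, in any pattern, nodes $a,u,e$ that play the roles of $A,B,E$, and a path that plays the role of $X$.

\begin{lemma}\label{lm:triple}
Let $G,G'\in\cG$ with $\sigma(G)\not\subseteq\sigma(G')$. There are a pair $(a,u)\in\sigma(G)\setminus\sigma(G')$ and a node $e$ such that $u\prec_{G'}a$ and the pairs $u,e$ and $a,e$ are rigid.
\end{lemma}
\begin{proof}
Choose $(a,u)\in\sigma(G)\setminus\sigma(G')$ at the least distance in the graph of rigid pairs. By Lemma~\ref{lm:basic}(a), $u\prec_{G'}a$, so this distance is at least two. Let $e$ follow $u$ on a shortest path to $a$. By Lemma~\ref{lm:basic}(c), $e$ is adjacent to $a$. Also $a\nbel e$, since $u\nbel e$.

Suppose that $e\bel a$. Then $a\nbel u$, so $a\lr_Gu$, and Lemma~\ref{lm:basic}(c) gives $a\lr_Ge$. By minimality $(a,e)\in\sigma(G')$, which means $a\lr_{G'}e$. Lemma~\ref{lm:basic}(c) then gives $a\lr_{G'}u$, a contradiction.
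\end{proof}

Call a step from $p$ to $q$ \emph{ascending} if $p,q$ are adjacent and $p\sqsubset q$. The next proof uses the principle, found in~\cite{CH}, that a node is excluded as a cause because conditioning on it creates a dependence.

\begin{lemma}\label{lm:path}
Let $u,e$ be a rigid pair and $G'\in\cG$. There is a down-set $W$ that contains $e$ and some non-adjacent pair, but not $u$. There is also a path $x_0,\dots,x_m,r_0,\dots,r_k=u$ of distinct nodes, with $x_i\in W\setminus\{e\}$ and $r_j\notin W$, such that:
\begin{itemize}
\item[(i)] the steps up to $r_0$ are rigid, except that the first may be ascending, and the later steps are ascending;
\item[(ii)] in $G'$, no $x_i$ shares a latent parent with $e$, the node $x_0$ is not a parent of $e$, and if $m\ge1$ then no $x_i$ is a child of $e$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F=(G')^0$, and form $F^+$ by adding $u\to e$. This is acyclic because $e\nbel u$, and it is not in $\cG$ because $u\nbel e$. So some separation $p\perp q\,|\,S$ of the pattern fails in $F^+$. Put $W=\dn(S\cup\{p,q\})$ and $W^+=\an_{F^+}(W)$. By (F1), $M_{F^+}(W^+)$ has a path from $p$ to $q$ avoiding $S$. So does $M_F(W^+)$, since the new moral edges can be bypassed through the latent parent of $u$ and $e$. By Lemma~\ref{lm:down}, $M_F(W)$ has no such path. Hence $W^+\neq W$, which means that $e\in W$, $u\notin W$ and $W^+=W\cup\an_F\{u\}$.

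List the nodes of $W$ along the path. Some two consecutive ones are not linked in $W$ in $F$, or we would obtain a path in $M_F(W)$ avoiding $S$. By (F1) they are non-adjacent, and are not linked in $W$ in $G'$ either. So one of them, which we call $x_0$, is not attached to $e$ in $W$ in $G'$.

Follow the path from $x_0$ towards the other node, up to the first edge outside $M_F(W)$. The vertices passed after $x_0$ are latent. That edge belongs to the family of a node $r_0\in W^+\setminus W$, so the vertex it leaves is a parent of $r_0$, observed or latent. Hence $F$ has a chain that starts at $x_0$ or a child of $x_0$, ends at $r_0$, and otherwise lies in $W$. Take a shortest such chain. If it starts at a child of $x_0$, put $x_0$ in front, and delete the child if it is in the cell of $x_0$. Continue along a directed path of $F$ from $r_0$ to $u$, keeping only its last node in each cell. By Lemma~\ref{lm:basic}(d), the resulting path satisfies (i).

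By Lemma~\ref{lm:basic}(a) and (b), $x_0$ is attached in $G'$ to each $x_i$ in $W$. As $x_0$ is not attached to $e$, no $x_i$ equals $e$ or shares a latent parent with it, and $x_0$ is not a parent of $e$. Finally, suppose that some $x_i$ is a child of $e$ in $G'$, and take the largest such $i$. If $i=m$, start the path at $x_m$. Otherwise start it at $x_{i+1}$, which is not a parent of $e$ because $x_{i+1}\nbel x_i$. This gives (ii).
\end{proof}

In general we need a stronger Bell test than CHSH, because some information can leak from $u$ to $a$. We use the hidden matching problem~\cite{BJK} in its non-local form~\cite{BRSW}. Put $\ell=9$ and $N=2^\ell$. Two parties share $N^{-1/2}\sum_{i\in\mathbb F_2^\ell}\ket i\ket i$. One has a setting $t\in\mathbb F_2^N$, indexed by $\mathbb F_2^\ell$. It measures in the basis $N^{-1/2}\sum_i(-1)^{t_i+w\cdot i}\ket i$ and obtains a uniform $w\in\mathbb F_2^\ell$. The other has a setting $s\in\mathbb F_2^\ell$. If $s=0$, its outcome $o$ is a fixed symbol. Otherwise it measures in the basis $(\ket i+(-1)^b\ket{i+s})/\sqrt2$ and obtains $o=(\{i,i+s\},b)$. With certainty,
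\begin{equation}\label{eq:hm}
t_i+t_{i+s}=b+w\cdot s .
\end{equation}
Below, $\mathsf H$ and $I$ denote entropy and mutual information in bits. The counting step in the next proof follows~\cite{BJK}.

\begin{lemma}\label{lm:hm}
There is a constant $c$ with the following property. Let $(s,o,t,w)$ consist of $n$ independent rounds of this test with uniform settings, and put $z=(t,w)$. For any jointly distributed finite variable $\lambda$,
\[I(z:\lambda)\ \ge\ 31n-c\,\bigl[I(s,o:z\,|\,\lambda)+I(s:\lambda,z)\bigr].\]
\end{lemma}
\begin{proof}
Consider any distribution of a single round that obeys~\eqref{eq:hm}, and let $\Delta=I(s,o:z)+\ell-\mathsf H(s)\geq0$. If $\Delta=0$, choose a possible $o$ for each $s\ne0$. Every possible $z$ then satisfies~\eqref{eq:hm} on $511$ distinct edges $\{i,i+s\}$. A graph whose spanning forest has $\rho$ edges has at most $\rho(\rho+1)/2$ edges. So at least $32$ of these equations in $t$ are independent, and $\mathsf H(z)\le N+\ell-32$. It follows that $\Delta$ is bounded away from zero on the compact set where $\mathsf H(z)\ge N+\ell-31$. Hence there is a $c$ such that always
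\[\mathsf H(z)\le N+\ell-31+c\Delta .\]
Apply this to round $j$, conditioned on each value of $\lambda_j=(\lambda,z_1,\dots,z_{j-1})$. Average over these values and sum over $j$. The left sides sum to $\mathsf H(z|\lambda)=n(N+\ell)-I(z:\lambda)$. On the right, the chain rule gives $\sum_jI(s_j,o_j:z_j|\lambda_j)\le I(s,o:z|\lambda)$, and $\sum_j\mathsf H(s_j|\lambda_j)\ge\mathsf H(s|\lambda,z)=n\ell-I(s:\lambda,z)$.
\end{proof}

\begin{lemma}\label{lm:bell}
Let $G,G'\in\cG$ with $\sigma(G)\not\subseteq\sigma(G')$, and let $0<\varepsilon,\eta\le1$. There is a distribution $P_*\in\cC_{\bar G}$, lying in $\cQ_{\bar H}$ for every $H\in\cG$, such that one outcome has probability at least $1-\varepsilon$ and no $Q\in\cC_{G'}$ satisfies $Q\ge\eta P_*$ entrywise.
\end{lemma}
\begin{proof}
Take $a,u,e$ from Lemma~\ref{lm:triple}, and $W$ and the path from Lemma~\ref{lm:path}. Since $u\bel a$, the node $a$ is outside $W$ and off the path.

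\emph{Construction.} We first define a distribution $P_0$. Let the steps up to $r_0$ carry independent uniform elements $g_0,\dots,g_m$ of $(\mathbb F_2^\ell)^n$. The node $x_0$ outputs $g_0$, and $x_i$ outputs $g_{i-1}+g_i$ for $i\ge1$. The value $s=g_m$ is passed from $r_0$ to $u$, each $r_j$ with $j<k$ outputting it. Thus $s$ is the sum of the outputs of $x_0,\dots,x_m$, and is independent of $x=(x_1,\dots,x_m)$. The nodes $a,e$ share a uniform $t$, and $u,e$ run $n$ rounds of the test. The outputs are $a=t$, $u=(s,o)$ and $e=z$. All other nodes are constant.

To obtain $P_*$, put $\theta=\varepsilon/|V|$. Each node of the path independently replaces its value by a blank with probability $1-\theta$, and also does so if it reads a blank. For $u$, the value concerned is $s$. The setting $t$ is blank with probability $1-\theta$, and a party with a blank setting outputs a blank. Then all these outputs are blank with probability at least $1-\varepsilon$, and $P_*\ge\theta^{|V|}P_0$.

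By (i), the path lies in $H^0$ for every $H\in\cG$. By Lemma~\ref{lm:faithful}, its part of $P_*$ is classical in $\bar H$. Each of the pairs $u,e$ and $a,e$ shares a latent parent in $\bar H$, so $P_*\in\cQ_{\bar H}$. In $\bar G$, the node $u$ can sample $o$ classically once it knows $(s,t,w)$. If $a\lr_Gu$, a common latent parent of $a,u,e$ supplies $(t,w)$. Otherwise $a$ is a parent of $u$, so $u$ reads $t$ and shares a uniform $w$ with $e$. Hence $P_*\in\cC_{\bar G}$.

\emph{Reweighting.} Suppose that $Q\in\cC_{G'}$ and $Q\ge\eta P_*$. Put $\kappa=-\log_2(\eta\theta^{|V|})$, which does not depend on $n$. In a model for $Q$, multiply the probability of each tuple of latent values by $P_0(\omega)/Q(\omega)\le2^\kappa$, where $\omega$ is the outcome that it produces. From now on we use this new distribution. The outputs follow $P_0$, and the relative entropy to the original product distribution is at most $\kappa$. Therefore
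\begin{equation}\label{eq:kappa}
I(\Lambda:\Lambda'\,|\,\Lambda'')\le\kappa\quad\text{for disjoint sets }\Lambda,\Lambda',\Lambda''\text{ of latent nodes.}
\end{equation}
Constant nodes can now be ignored, and the outputs of the path before $u$ are functions of $(x,s)$. The parents of $e$ lie in $W$ and exclude $x_0$. The node $e$ is not a parent of $u$ or $a$, and $a$ is not a parent of $u$. So
\[z=z(x,\Lambda_e),\qquad o=o(x,s,\Lambda_u),\qquad t=t(x,s,o,\Lambda_a).\]
The set $\Sigma=\bigcup_{i=0}^m\Lambda_{x_i}$ is disjoint from $\Lambda_e$ by (ii). Also $\Lambda_u\cap\Lambda_a=\emptyset$, since $(a,u)\notin\sigma(G')$.

\emph{The hidden variable.} We find $\mu\subseteq\Lambda_e\setminus\Lambda_a$ such that $\lambda=(x,\mu)$ satisfies
\begin{equation}\label{eq:two}
I(s:x,\Lambda_e)\le\kappa,\qquad I(s,o:z\,|\,\lambda)\le2\kappa .
\end{equation}
We use the fact that conditioning on a function of either argument cannot increase a mutual information.

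Suppose first that no $x_i$ is a child of $e$. Then $(x,s)$ is a function of $\Sigma$. Take $\mu=\Lambda_u\cap\Lambda_e$. As $I(s:x)=0$, both quantities in~\eqref{eq:two} are at most $I(\Sigma\cup(\Lambda_u\setminus\Lambda_e):\Lambda_e)\le\kappa$.

Otherwise $m=0$, the tuple $x$ is empty, and $x_0$ is a child of $e$. Then $s$ is a function of $(z,\Sigma)$ and $I(s:z)=0$, so $I(s:\Lambda_e)\le I(\Sigma:\Lambda_e|z)\le\kappa$. Since $e\nbel u$, neither $e$ nor $x_0$ is a parent of $r_0$. Nor is $a$ or a later node of the path. So $s$ is a function of $\Lambda_{r_0}$. This set cannot meet both $\Lambda_u$ and $\Lambda_a$, since that would give $a\lr_{G'}u$. If it misses $\Lambda_a$, take $\mu=(\Lambda_u\cup\Lambda_{r_0})\cap\Lambda_e$, so that
\[I(s,o:z|\mu)\le I(\Lambda_u\cup\Lambda_{r_0}:\Lambda_e\,|\,\mu)\le\kappa .\]
If it misses $\Lambda_u$, take $\mu=\Lambda_u\cap\Lambda_e$, so that
\[I(s,o:z|\mu)\le I(s:\Lambda_e)+I(\Lambda_u\setminus\Lambda_e:\Lambda_e\cup\Lambda_{r_0})\le2\kappa .\]

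\emph{Contradiction.} Since $(\lambda,z)$ is a function of $(x,\Lambda_e)$, Lemma~\ref{lm:hm} and~\eqref{eq:two} give $I(z:\lambda)\ge31n-3c\kappa$. On the other hand, $t$ is independent of $x$, the tuple $x$ is a function of $\Sigma$, and $\mu$ is disjoint from $\Sigma\cup\Lambda_a$. Hence
\[I(z:\lambda)\le\mathsf H(w)+I(t:\mu|x)\le\mathsf H(w)+\mathsf H(s,o)+I(\Sigma\cup\Lambda_a:\mu)\le27n+\kappa .\]
So no such $Q$ exists if we choose $n>(3c+1)\kappa/4$.
\end{proof}

It remains to exclude all the structures $G'$ at once. An arbitrary product of these distributions need not do so, because one factor could carry messages that help to simulate another. We make each new factor rarely active, and stronger than those before it.

\begin{proof}[Proof of Theorem~\ref{th:order}(b)]
Suppose that $P\otimes P'\in\cC_{G'}$, and let $\omega$ be an outcome of $P'$. Let every mechanism output only its first component, and act as though the second components of its parents were those of $\omega$. Whenever the original model produces second component $\omega$, the new model produces the same first component. So some $Q\in\cC_{G'}$ satisfies $Q\ge P'(\omega)P$. The same holds with the factors exchanged.

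List the members $G_1,G_2,\dots$ of $\cG$ whose signatures do not contain $\sigma(G)$. Start with $P=R$ from Lemma~\ref{lm:faithful}. Suppose that $P$ lies outside $\cC_{G_1},\dots,\cC_{G_{j-1}}$. By (F4), there is an $\varepsilon>0$ such that none of these sets contains a $Q\ge(1-\varepsilon)P$. Let $\eta$ be the largest probability of an outcome of $P$, and take $P_*$ from Lemma~\ref{lm:bell} with $G'=G_j$. By the first paragraph, $P\otimes P_*$ lies outside $\cC_{G_1},\dots,\cC_{G_j}$. Replace $P$ by this product and continue. The final product $P_G$ lies in $\cC_{\bar G}$ and in every $\cQ_{\bar H}$, and it is faithful because $R$ is a factor.
\end{proof}

We can now say exactly when relativity adds nothing to faithfulness.

\begin{theorem}\label{th:rel}
Let $H\in\cG$ respect $\st$. The following are equivalent.
\begin{enumerate}
\item Every spurious correlation in $H$ is spurious with spacetime order $\st$.
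\item Every spurious quantum correlation in $\bar H$ is spurious with spacetime order $\st$.
\item For every $G\in\cG$, some $G'\in\cG$ that respects $\st$ has $\sigma(G)\subseteq\sigma(G')$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 3. By Theorem~\ref{th:order}(a), a classical explanation in $G$ gives one in $\bar G'$, which belongs to $\cG$ and respects $\st$. This proves 1 and 2. If 3 fails for $G$, then $P_G$ is classical in no member of $\cG$ that respects $\st$, and in particular in neither $H$ nor $\bar H$. It is faithful, classical in $\bar G$ and quantum in $\bar H$. So 1 and 2 both fail.
\end{proof}

\begin{theorem}\label{th:none}
For saturated $H\in\cG$, the following are equivalent: $H$ has no spurious correlations; $H$ has no spurious quantum correlations; $\sigma(G)\subseteq\sigma(H)$ for all $G\in\cG$.
\end{theorem}
\begin{proof}
If the inclusions hold, then $\cC_G\subseteq\cC_H$ for all $G\in\cG$ by Theorem~\ref{th:order}(a). If one fails, then $P_G$ is a spurious quantum correlation in $H$.
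\end{proof}

We finish with two classes of structures in which the effect cannot occur. A \emph{network} consists of parties that share latent sources, each party having at most one private parentless setting, with no other edges.

\begin{theorem}\label{th:small}
If $H$ is a network, or has at most four observed nodes, then every spurious correlation in $H$ respects the causal order of $H$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:order}(a) and Lemma~\ref{lm:basic}(e), it suffices to show that $\sigma(G)\subseteq\sigma(H)$ for every $G$ with the pattern of $H$. In a network, a setting is adjacent only to its own party, so it forms a block by itself. Adjacent parties share a source. Hence $\sigma(H)$ contains every ordered pair of adjacent nodes in a common block.

For the other case, suppose that $\sigma(G)\not\subseteq\sigma(H)$, and take $a,u,e$ from Lemma~\ref{lm:triple}. Let $y$ precede $u$ on the path of Lemma~\ref{lm:path}. Then $y\ne e$, and $y\ne a$ because $u\nbel y$. By Lemma~\ref{lm:basic}(a) and (c), the nodes $a,u,y$ are pairwise adjacent. Lemma~\ref{lm:path}, applied to the rigid pair $e,a$, gives a non-adjacent pair that does not include $e$. So there is a fifth node.
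\end{proof}

The saturation of a network has a source for every set of parties that pairwise share a source. A network in which all such sets already have a common source therefore has no spurious correlations. This includes the Bell structures of~\cite{wood,PC} with independent settings, and the bi-locality structure treated in~\cite{KPC}.

\section{Conclusion}
We have shown that relativity and faithfulness together can rule out a classical explanation of quantum correlations when faithfulness alone cannot. The smallest examples have five observed variables. All the spurious examples in~\cite{KPC} have at most four, which explains why they respect the causal order. Our example needs a single Bell pair, and it violates~\eqref{eq:ineq} at any visibility above the CHSH threshold $1/\sqrt2$.

In general the question is decided by signatures. This is a finite check on graphs, although we have not shown that it can be done efficiently. The quantum correlations of Theorem~\ref{th:rel} are realised in the saturation of the given structure, which may have more sources and edges than the structure itself. Their dimension is also large, and it would be useful to know whether qubit tests always suffice.

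\end{document}
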